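\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\probP}{\mathbb{P}}
\newcommand{\probQ}{\mathbb{Q}}
\newcommand{\probW}{\mathbb{W}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\win}{\mathcal{T}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vas}{\boldsymbol{\alpha}^{\star}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
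\newenvironment{myproof}[1]{\par\medskip\noindent\textit{Proof of #1.}}{\hfill$\blacksquare$\par\medskip}

\title{A Short Proof of the Finite-sample Guarantees for Online \\ Learning of Parameterized Dynamical Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-sample learning theorem of Li, Fooladivanda and Mart\'inez for parameterized systems with subGaussian disturbances. The proof rests on the convexity of $s\mapsto\cosh\sqrt{s}$. It yields a stronger bound than the original and needs no independence among the components of the disturbance. We also prove from first principles the Wasserstein estimate behind the accompanying ambiguity sets, so that the complete online guarantee depends on no external concentration or transport result. Three examples show how the original statements have to be read.
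\end{abstract}

\section{Introduction}

A controller that learns its environment online needs to know how far its current model can be trusted. Li, Fooladivanda and Mart\'inez~\cite{LFM} answer this question for dynamics that are an unknown linear combination of known predictors. Their main result~\cite[Theorem IV.2]{LFM} bounds the error of the learned coefficients, with a confidence that improves exponentially in the amount of data. Together with their Lemma~III.1 and Theorem~IV.1, it gives a computable Wasserstein ball, or \textit{ambiguity set}, that is likely to contain the distribution of the next state. The sequel~\cite{LFM2} uses this guarantee for online optimization.

The only proof of the learning theorem that we know is the original one. It derives a tail bound for the $\infty$-norm of the disturbance, turns it into bounds on all moments through the Gamma function, sums these in a power series, and selects a Chernoff parameter within the range of convergence. Exponential moments of subGaussian norms can also be obtained by averaging over Gaussian directions~\cite{HKZ}, or over the sphere with the help of Bessel functions~\cite{LPC}. For the ambiguity set, \cite{LFM} cites transport--entropy results~\cite{NWR} and convergence rates whose proofs use multiscale partitions and a decomposition of space into shells~\cite{FG,Lei}. Shorter proofs of such rates on bounded domains~\cite{BL,Divol} combine Fourier series with smoothing, as in~\cite{AST}.

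\noindent\textit{Statement of Contributions:} We replace the tail, moment and series estimates by one use of Jensen's inequality (Lemma~\ref{lem:norm}), which amounts to averaging over the coordinate directions only. The inequality is elementary and may well be folklore. The learning theorem then follows from the linear-algebra reduction of~\cite{LFM} and Markov's inequality, in a stronger form (Theorem~\ref{thm:learn}). Its proof depends on nothing else in this paper.

For the ambiguity set, we obtain the convergence rate in every dimension, directly on $\real^n$, from one integration by parts. This is a truncated form of Sobolev's integral representation. It follows the smoothing strategy of~\cite{AST,BL}, with a weighted Cauchy--Schwarz inequality in the spirit of~\cite{HK}. Deviations from the mean are handled by the usual martingale method, as in~\cite{Kon,Lei}. The passage from known to learned dynamics (Theorem~\ref{thm:amb}) is the argument of~\cite{LFM}. Notation is collected in the footnote.\footnote{We write $\langle\cdot,\cdot\rangle$ and $\Norm{\cdot}$ for the Euclidean inner product and norm, and $\Norm{\cdot}_\infty$ for the maximum norm. The Moore--Penrose inverse $A^\dagger$ has operator norm $\sigma_{\min}^{-1}(A)$, the reciprocal of the least non-zero singular value of $A$ (taken to be $0$ if $A=0$). The $1$-Wasserstein distance is $d_W(\probP,\probQ):=\sup_g(\int g\,d\probP-\int g\,d\probQ)$, over all $1$-Lipschitz $g$, and $\mathbb{B}_\epsilon(\probP)$ is the closed $d_W$-ball of radius $\epsilon$ about $\probP$. The point mass at $\vx$ is $\delta_{\{\vx\}}$, and $\vx+\probP$ is the translate of $\probP$ by $\vx$.}

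\section{Problem Statement}

We work in the setting of~\cite{LFM}. An observed state $\vx_t\in\real^n$, driven by a known signal $\vd_t\in\real^m$, obeys
\begin{equation}\label{eq:env}
\vx_{t+1}=f(t,\vx_t,\vd_t)+\vw_t .
\end{equation}
The following hypothesis is in force throughout.

\begin{assumption}[SubGaussian disturbances]
The vectors $\vw_0,\vw_1,\dots$ are independent. For some $\sigma>0$, they satisfy $\E\, e^{\langle a,\vw_k\rangle}\le e^{\sigma^2\Norm{a}^2/2}$ for all $a\in\real^n$.
\end{assumption}

Fix a time $t$ and a window $\win:=\{t-T,\dots,t-1\}$, where $1\le T\le t$. In statements about ambiguity sets, the $\vw_k$ with $k\in\win\cup\{t\}$ share an unknown distribution $\probW$, and
\[
\probP_{t+1}:=f(t,\vx_t,\vd_t)+\probW
\]
describes the next state given the present one. The task is to build, from the data $(\vx_k,\vd_k)$, $k\in\win\cup\{t\}$, a ball that contains $\probP_{t+1}$ with prescribed probability.

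\section{Characterization of the Environment under Known Dynamics}

When $f$ is known, the past disturbances can be read off from~\eqref{eq:env}. We may then estimate $\probP_{t+1}$ by
\[
\probQ_{t+1}:=f(t,\vx_t,\vd_t)+\hat\probW,\qquad
\hat\probW:=\frac1T\sum_{k\in\win}\delta_{\{\vw_k\}} .
\]
Let $\rho_T:=T^{-1/\max\{n,2\}}$ if $n\ne2$, and $\rho_T:=\sqrt{\ln(eT)/T}$ if $n=2$.

\begin{lemma}[Ambiguity set for known dynamics]\label{lem:known}
There is a constant $C_n$, depending only on $n$, such that for every $\beta\in(0,1)$ the radius
\[
\epsilon:=\sqrt{\frac{2n\sigma^2}{T}\ln\frac1\beta}
+C_n\sigma\Big(\rho_T+\min\Big\{\frac1T\ln\frac1\beta,\,1\Big\}\Big)
\]
satisfies $\Prob\big(\probP_{t+1}\in\mathbb{B}_\epsilon(\probQ_{t+1})\big)\ge1-\beta/2$.
\end{lemma}

For each given $\beta$, the second summand is $\mathcal{O}(\rho_T)$. This is the radius stated in~\cite[Lemma III.1]{LFM}, with the logarithm for $n=2$ that is noted in a footnote there. The implied constant is uniform over all $\beta\ge e^{-\sqrt T}$. The proof in~\cite{LFM} arrives at a constant that is uniform over all $\beta\in(0,1)$. Example~\ref{ex:beta} shows that this is false for $n=1$, and we do not decide it for $n\ge2$. The point has no bearing on the learning theorem. All proofs are deferred to the Appendix.

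\section{Characterization of the Environment under Parameterized Dynamics}

We now let $f$ be unknown. Given predictors $f^{(1)},\dots,f^{(p)}$, write $f^{(i)}_k:=f^{(i)}(k,\vx_k,\vd_k)\in\real^n$.

\begin{assumption}[Predictor representation]\label{ass:pred}
There is $\vas\in\real^p$ with $f(k,\vx_k,\vd_k)=\sum_i\alpha_i^\star f^{(i)}_k$ for all $k\in\win\cup\{t\}$.
\end{assumption}

For an estimate $\va\in\real^p$, define
\begin{align*}
\xi_k(\va)&:=\vx_{k+1}+\sum_{i=1}^p\alpha_i\big(f^{(i)}_t-f^{(i)}_k\big),\\
\hat\probP_{t+1}&:=\frac1T\sum_{k\in\win}\delta_{\{\xi_k(\va)\}},\\
H&:=\frac1T\sum_{k\in\win}\sum_{i=1}^p\Norm{f^{(i)}_t-f^{(i)}_k}.
\end{align*}
The distribution $\hat\probP_{t+1}$ is that of~\cite{LFM}, written without a division by $\sum_i\alpha_i$.

\begin{theorem}[Ambiguity set for estimated dynamics]\label{thm:amb}
Let Assumption~\ref{ass:pred} hold and take $\epsilon$ from Lemma~\ref{lem:known}. For any $\va$, possibly data-dependent, the radius $\hat\epsilon:=\epsilon+\Norm{\va-\vas}_\infty H$ satisfies
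\[
\Prob\big(\probP_{t+1}\in\mathbb{B}_{\hat\epsilon}(\hat\probP_{t+1})\big)\ge1-\beta/2 .
\]
\end{theorem}

It remains to learn $\vas$. Fix $\eta>0$, and let $P_k\in\real^{n\times n}$ be matrices with $\Norm{P_kf^{(i)}_k}\le\eta$ for all $i$ and all $k\in\win$. They may depend on the data in any way. The estimator of~\cite{LFM} is $\va:=A^\dagger\vb$, where
\begin{align*}
A(i,j)&:=\frac1T\sum_{k\in\win}\langle f^{(j)}_k,P_kf^{(i)}_k\rangle,\\
\vb(i)&:=\frac1T\sum_{k\in\win}\langle\vx_{k+1},P_kf^{(i)}_k\rangle .
\end{align*}
Its error is measured in units of
\[
c:=\sigma e\eta\sqrt{np}\,\sigma_{\min}^{-1}(A).
\]
The following is the main result. It does not require the disturbances to be identically distributed.

\begin{theorem}[Learning of the coefficients]\label{thm:learn}
Under Assumption~\ref{ass:pred}, for every number $u>0$,
\begin{multline}\label{eq:main}
\Prob\big(\Norm{\va-A^\dagger A\vas}>uc\big)\\
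\le\min\Big\{\frac1{eu},\ \big(2e^{-e^2u^2/2}\big)^T\Big\}.
\end{multline}
In particular, suppose that $A^\dagger A\vas=\vas$, as holds when $A$ is invertible, and let $\gamma:=uc$. Then
\begin{equation}\label{eq:slow}
\Prob\big(\Norm{\va-\vas}_\infty\le\gamma\big)\ge1-\frac{n}{eu}.
\end{equation}
If $u\ge n$, then also
\begin{equation}\label{eq:fast}
\Prob\big(\Norm{\va-\vas}_\infty\le\gamma\big)\ge1-e^{-3Tu^2}\ge1-\frac q2,
\end{equation}
where
\[
q:=\exp\Big(-\frac{(u-n)^2T^2}{2[(2T-1)u+n]}\Big).
\]
\end{theorem}

Substituting $u=\gamma/c$ gives
\begin{align*}
\frac n{eu}&=\frac1\gamma\, n\sigma\eta\sqrt{np}\,\sigma_{\min}^{-1}(A),\\
q&=\exp\Big(-\frac{(nc-\gamma)^2T^2}{2[(2T-1)c\gamma+nc^2]}\Big),
\end{align*}
so~\eqref{eq:slow} and~\eqref{eq:fast} contain both conclusions of~\cite[Theorem IV.2]{LFM}. The bound~\eqref{eq:main} says more. It controls the Euclidean error, it decays exponentially in $T$ already for $\gamma\ge c$, and its exponent is quadratic rather than linear in $\gamma$.

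\begin{remark}[Reading of the original statement]
The identity $A^\dagger A\vas=\vas$ is used tacitly in~\cite{LFM}, and the theorem is false without it (Example~\ref{ex:rank}). Also, $c$ depends on the data, so the confidence levels in~\cite{LFM} are non-random exactly when $\gamma/c$ is. This is why we write $\gamma=uc$. The bounds persist for any data-dependent $\gamma\ge uc$. For instance, the choice $\gamma=nc+0.01$ in the simulations of~\cite{LFM} has confidence at least $1-e^{-3Tn^2}$ under the hypotheses above.
\end{remark}

The two theorems combine into the online guarantee of~\cite{LFM}. Its product form needs no independence between the two error events.

\begin{corollary}[Computable ambiguity set]\label{cor:online}
Let Assumption~\ref{ass:pred} hold with $A^\dagger A\vas=\vas$. Take $\va=A^\dagger\vb$, $\gamma=uc$ with $u\ge n$, and $\hat\epsilon:=\epsilon+\gamma H$. Then
\[
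\Prob\big(\probP_{t+1}\in\mathbb{B}_{\hat\epsilon}(\hat\probP_{t+1})\big)\ge(1-\beta)(1-q).
\]
\end{corollary}

\section{Examples}

This section justifies the three qualifications made above. None of it is used in the proofs.

\begin{example}[Unidentifiable coefficients]\label{ex:rank}
Let $n=p=2$, $f^{(1)}\equiv(1,0)$, $f^{(2)}\equiv(0,1)$, $P_k=\operatorname{diag}(1,0)$ and $\eta=1$. The predictors are linearly independent, as~\cite{LFM} requires. However, $A=\operatorname{diag}(1,0)$, so $\alpha_2=0$ and $c=2e\sigma$ whatever $\vas$ is. Given $\gamma$, any $\alpha_2^\star>\gamma$ makes $\Norm{\va-\vas}_\infty>\gamma$ with probability one.
\end{example}

\begin{example}[The logarithm in the plane]
Let $\probW$ be uniform on a centered square. By~\cite{AKT}, there is $\kappa>0$ such that two independent copies of $\hat\probW$ are more than $\kappa\rho_T$ apart with probability tending to one. By the triangle inequality and independence, $\Prob(d_W(\hat\probW,\probW)\le\kappa\rho_T/2)^2\to0$. Hence no radius of order $T^{-1/2}$ is valid for $n=2$.
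\end{example}

\begin{example}[Exponentially small $\beta$]\label{ex:beta}
Let $n=1$, and let $\probW$ give mass $0.0045$ to each of $\pm1$ and the rest to $0$. Its odd moments vanish, and its moments of order $2l\ge2$ equal $0.009$. Those of $\mathcal{N}(0,1/10)$ equal $(2l-1)!!/10^l$, whose minimum is $0.00945$, at $l=5$. So $\probW$ is subGaussian with $\sigma^2=1/10$.

With probability $0.009^T$ no sample is zero, and then the test function $|x|$ gives $d_W(\hat\probW,\probW)\ge0.991$. For $\beta=0.008^T$, the leading term of $\epsilon$ is $\sqrt{(\ln125)/5}<0.983$. Adding $CT^{-1/2}$ to it, with $C$ independent of $\beta$, therefore gives a radius that fails with probability greater than $\beta$ for large $T$.
\end{example}

\section{Conclusions}

The learning theorem of~\cite{LFM} follows, in a stronger form, from Jensen's and Markov's inequalities. The same moment bound, one integration by parts and a martingale argument give the associated ambiguity sets in every dimension.

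\appendix

All the proofs draw on one fact.

\begin{alemma}[Norm of a subGaussian vector]\label{lem:norm}
For each disturbance $\vw=\vw_k$ and all $\lambda\ge0$,
\[
\E\,e^{\lambda\Norm{\vw}}\le2e^{n\sigma^2\lambda^2/2},\qquad \E\Norm{\vw}^2\le n\sigma^2 .
\]
\end{alemma}

\begin{myproof}{Lemma~\ref{lem:norm}}
The function $\cosh\sqrt s=\sum_{l\ge0}s^l/(2l)!$ is convex on $[0,\infty)$, and $\lambda^2\Norm{\vw}^2$ is the average of $n\lambda^2w_j^2$ over the components $w_j$ of $\vw$. Hence
\[
\E\cosh(\lambda\Norm{\vw})\le\frac1n\sum_{j=1}^n\E\cosh(\lambda\sqrt n\,w_j)\le e^{n\sigma^2\lambda^2/2}.
\]
The first claim follows from $e^x\le2\cosh x$. The second follows from $1+x^2/2\le\cosh x$ on letting $\lambda\to0$.
\end{myproof}

\begin{myproof}{Lemma~\ref{lem:known}}
By translation invariance, $d_W(\probQ_{t+1},\probP_{t+1})$ equals $D:=d_W(\hat\probW,\probW)$. Rescale so that $\sigma=1$, let $\vw\sim\probW$, and let $C$ denote constants depending only on $n$. Lemma~\ref{lem:norm} gives $\E\Norm{\vw}^2\le n$ and $\E\,e^{\Norm{\vw}}\le C$.

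\noindent\textbf{Step 1 (Mean of $D$):} In the supremum defining $D$, we may mollify $g$ and subtract a constant. So let $g$ be smooth with $g(0)=0$. Then $G:=(g,\nabla g)$ satisfies $\Norm{G(\vy)}\le1+\Norm{\vy}$. Put $\tau:=T^{-1/n}$. For a unit vector $\theta$, integrating the derivative of $r\mapsto(r-1-\tau)g(\vx+r\theta)$ gives
\[
g(\vx+\tau\theta)=\int_\tau^{1+\tau}\!\big\langle G(\vx+r\theta),\big(1,(r-1-\tau)\theta\big)\big\rangle\,dr .
\]
Average over the unit sphere, whose area we call $\omega$ (with $\omega=2$ if $n=1$). The left side stays within $\tau$ of $g(\vx)$. By polar coordinates, the right side becomes $\int\langle G(\vy),K(\vy-\vx)\rangle\,d\vy$, where
\[
K(r\theta):=\frac{\big(1,(r-1-\tau)\theta\big)}{\omega\, r^{n-1}}\quad\text{for }\tau\le r\le1+\tau,
\]
and $K:=0$ elsewhere. Now integrate in $\vx$ against $\hat\probW-\probW$. Since $K$ does not depend on $g$,
\[
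D\le2\tau+J,\qquad J:=\int(1+\Norm{\vy})\Norm{Z(\vy)}\,d\vy,
\]
with $Z(\vy):=\frac1T\sum_{k\in\win}K(\vy-\vw_k)-\E K(\vy-\vw)$.

Independence gives $\E\Norm{Z(\vy)}^2\le\frac1T\E\Norm{K(\vy-\vw)}^2$. As $(1+\Norm{\vy})^2e^{-\Norm{\vy}}$ is integrable, the Cauchy--Schwarz inequality yields
\begin{align*}
(\E J)^2&\le\frac CT\,\E\int e^{\Norm{\vy}}\Norm{K(\vy-\vw)}^2\,d\vy\\
&\le\frac CT\,\E\,e^{\Norm{\vw}+2}\int\Norm{K}^2
\le\frac CT\int_\tau^2r^{1-n}\,dr .
\end{align*}
The last integral is at most $2$ if $n=1$, at most $\ln(eT)$ if $n=2$, and at most $\tau^{2-n}=T\tau^2$ if $n\ge3$. Since $\tau\le\rho_T$, we obtain $\E D\le C\rho_T$.

\noindent\textbf{Step 2 (Deviation of $D$):} Let $h$ be $1$-Lipschitz. We claim that, for $\lambda>0$,
\begin{equation}\label{eq:psi}
\ln\E\,e^{\lambda(h(\vw)-\E h(\vw))}\le\frac{n\lambda^2}2+C\lambda\min\{\lambda^2,1\}.
\end{equation}
We may take $h(0)=0$, so that $|h(\vw)|\le\Norm{\vw}$. If $\lambda\le1$, the inequality $\ln x\le x-1$ bounds the left side by
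\[
\E\big[e^{\lambda h(\vw)}-1-\lambda h(\vw)\big]\le\frac{\lambda^2}2\E\Norm{\vw}^2+\lambda^3\,\E\,e^{\Norm{\vw}} .
\]
If $\lambda>1$, Lemma~\ref{lem:norm} bounds it by $\ln2+n\lambda^2/2+\lambda\sqrt n$. This proves~\eqref{eq:psi}.

The variable $TD$ is $1$-Lipschitz in each $\vw_k$. Reveal the $\vw_k$ one at a time. By independence, given the earlier ones, the conditional mean of $TD$ changes by $h(\vw_k)-\E h(\vw)$ for some $1$-Lipschitz $h$. Hence $\ln\E\,e^{\lambda T(D-\E D)}$ is at most $T$ times the right side of~\eqref{eq:psi}. Put $L:=\ln(2/\beta)$. By Markov's inequality, with probability at least $1-\beta/2$,
\[
D\le\E D+\frac L{\lambda T}+\frac{n\lambda}2+C\min\{\lambda^2,1\}.
\]
For $\lambda:=\sqrt{2L/(nT)}$, the two middle terms add up to $\sqrt{2nL/T}$. Replacing $L$ by $\ln(1/\beta)$ in the resulting bound costs at most $CT^{-1/2}\le C\rho_T$. With Step~1, this gives $D\le\epsilon$.
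\end{myproof}

\begin{myproof}{Theorem~\ref{thm:amb}}
By~\eqref{eq:env}, the atoms of $\probQ_{t+1}$ are the points $\xi_k(\vas)$. Comparing them with those of $\hat\probP_{t+1}$,
\begin{align*}
d_W(\probQ_{t+1},\hat\probP_{t+1})&\le\frac1T\sum_{k\in\win}\Norm{\xi_k(\va)-\xi_k(\vas)}\\
&\le\Norm{\va-\vas}_\infty H .
\end{align*}
Lemma~\ref{lem:known} and the triangle inequality finish the proof.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:learn}}
Let
\[
S:=\frac1{T\sigma\sqrt n}\sum_{k\in\win}\Norm{\vw_k}.
\]

\noindent\textbf{Step 1 (Reduction to $S$):} By~\eqref{eq:env}, we have $\vb=A\vas+\vv$, where $v_i:=\frac1T\sum_k\langle\vw_k,P_kf^{(i)}_k\rangle$ satisfies $|v_i|\le\sigma\eta\sqrt n\,S$. Therefore
\[
\Norm{\va-A^\dagger A\vas}=\Norm{A^\dagger\vv}\le cS/e ,
\]
and the event in~\eqref{eq:main} forces $S>s:=eu$.

\noindent\textbf{Step 2 (Tail of $S$):} Lemma~\ref{lem:norm} gives $\E S\le1$, so $\Prob(S>s)\le1/s$. The same lemma with $\lambda=s/(\sigma\sqrt n)$, together with independence, gives
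\[
\Prob(S>s)\le e^{-Ts^2}\,\E\,e^{sTS}\le\big(2e^{-s^2/2}\big)^T .
\]
This proves~\eqref{eq:main}, and hence~\eqref{eq:slow}.

Finally, let $u\ge n\ge1$. The last bound is at most $e^{-3Tu^2}$, because $e^2/2-\ln2>3$. From $(u-n)^2\le u^2$ and $(2T-1)u+n\ge Tu$ we get $q\ge e^{-Tu/2}\ge2e^{-3Tu^2}$. This proves~\eqref{eq:fast}.
\end{myproof}

\begin{myproof}{Corollary~\ref{cor:online}}
By Theorem~\ref{thm:amb}, \eqref{eq:fast} and a union bound, the probability in question is at least
\[
1-\frac{\beta+q}2\ge1-\max\{\beta,q\}\ge(1-\beta)(1-q).
\]
\end{myproof}

\end{document}
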